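# Limit shapes majorize expected Young tableaux

Claude

*Autonomous unpublished manuscript*

## Abstract

O'Donnell and Wright showed that two asymptotic formulas for the RSK algorithm on random words are one-sided bounds at every finite size. We ask whether the entire limit shape has this property. It does, when it is read as a prediction of waiting times:

- For a random word with any letter distribution, the expected entries on each diagonal of the recording tableau are majorized by the values that the limit shape predicts. There is no error term.
- The same holds for a uniformly random standard Young tableau of any shape.

The proof rests on a new convexity property of limit shapes. Consequences include:

- The expected number of i.i.d. uniform samples needed to see an increasing subsequence of length $c+1$ is at least $c^2/4+0.669\,c^{4/3}$, for every $c$.
- In every dimension and for every covariance, the expected ordered eigenvalues of a complex Wishart matrix are majorized by their Marchenko–Pastur predictions.
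- For every Hermitian $A$, the expected ordered eigenvalues of $A+\mathrm{GUE}$ are majorized by their free-convolution predictions.

## 1 Introduction

The *Robinson–Schensted–Knuth (RSK) algorithm* reads a word and grows a Young diagram by one box per letter. The first row is as long as the longest weakly increasing subsequence read so far. The *recording tableau* stores the history: its entry in a box is the number of letters that had been read when the box appeared.

**Definition 1.1.** Let $\alpha_1\ge\dots\ge\alpha_d>0$ be a probability distribution on $[d]$. Run RSK on an infinite word with independent letters of law $\alpha$. We write $\boldsymbol\lambda^{(n)}$ for the diagram after $n$ letters, whose law is the *Schur–Weyl distribution*, and $\mathbf Q$ for the infinite recording tableau. In the *Plancherel case* the letters are instead uniform on $[0,1]$.

Some asymptotic formulas for these objects are also exact inequalities. The classical example is $\mathbb E\boldsymbol\lambda_1^{(n)}\le2\sqrt n$ in the Plancherel case [VK85, Pil90]. In their work on quantum tomography, O'Donnell and Wright [OW17] rederived it from a second example:
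$$\mathbb E\sum_{i\le k}\boldsymbol\lambda^{(n)}_i\ \le\ n\sum_{i\le k}\alpha_i+\sum_{i\le k<j}\frac{\alpha_j}{\alpha_i-\alpha_j}.\tag{1}$$
For distinct $\alpha_i$, the right side is the large-$n$ expansion of the left, found for $k=1$ in [ITW01].

The first inequality is sharp at the edge of the limit shape, and the second at a gap between rows. Neither is sharp in the curved part of the shape.

> **Question.** Is the entire limit shape a one-sided bound at every finite size?

The two most obvious readings fail, already in the Plancherel case. Row sums fail at $n=1$: the limit shape of area $1$ reaches depth $2$, so its first row has area less than $\boldsymbol\lambda_1^{(1)}=1$. Diagonal lengths fail too: the expected length of the main diagonal is above and below its prediction infinitely often [Sch23, Theorem 4.1]. We show that the answer is yes for the *times at which the boxes of a diagonal appear*.

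### 1.1 A nonasymptotic limit shape theorem

The box in row $i$ and column $j$ has *content* $j-i$. The boxes of content $c$ form *diagonal $c$*. We write $\mathbf Q_{c,1}<\mathbf Q_{c,2}<\cdots$ for its entries and $D$ for their number. For words we take $c>-d$, and then $D=\min\{d,d+c\}$. In the Plancherel case $D=\infty$.

**Definition 1.2.** Cut a measure of total mass $D$ on $\mathbb R$, from left to right, into pieces of mass $1$. The means of the pieces are its *cell means*. For nondecreasing $x,y\in\mathbb R^D$, we say $x$ is *majorized* by $y$ if $\sum_{i\le k}x_i\ge\sum_{i\le k}y_i$ for all $k$, with equality for $k=D$.

**Definition 1.3.** Let $\nu=\sum_i\alpha_i\delta_{\alpha_i}$, or $\nu=\delta_0$ in the Plancherel case. For $t>0$, the equation
$$tw+\int\frac{\nu(dy)}{w-y}=c\tag{2}$$
has at most one root in the open upper half-plane. Let $v(t)$ be its imaginary part, or $0$ if there is none. The *predicted entries* $T_{c,1}\le T_{c,2}\le\cdots$ are the cell means of the measure $\pi^{-1}v(t)\,dt$ on $(0,\infty)$.

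The density $v(t)/\pi$ is the speed at which the limit shape advances along diagonal $c$ at time $t$. Its total mass is $D$. So $T_{c,i}$ is the time at which the limit shape arrives, averaged along the diagonal of the $i$th box.

**Theorem 1.4.** *For every $\alpha$, and in the Plancherel case, for every diagonal $c$ and every finite $k\le D$,*
$$\sum_{i\le k}\mathbb E\,\mathbf Q_{c,i}\ \ge\ \sum_{i\le k}T_{c,i}.$$
*For words, equality holds at $k=D$. Thus $(\mathbb E\,\mathbf Q_{c,i})_i$ is majorized by $(T_{c,i})_i$.*

The bound is sharp in the regime of (1) and in the limit shape regime. For all parameters, its error is no larger than the natural fluctuations.

**Theorem 1.5.** *Fix a distribution $\alpha$ on $[d]$.*

1. *If the $\alpha_i$ are distinct, then for large $c$,*
$$T_{c,i}=\frac{d+c}{\alpha_i}-\sum_{j\ne i}\frac1{\alpha_i-\alpha_j}\qquad\text{and}\qquad\mathbb E\,\mathbf Q_{c,i}=T_{c,i}\pm e^{-\Omega(c)}.$$
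2. *Split each letter into $M$ equally likely letters and replace $(c,k)$ by $(Mc,Mk)$. The ratio of the two sides in Theorem 1.4 tends to $1$ as $M\to\infty$.*
3. *For every $c$, we have $\sum_i(\mathbb E\,\mathbf Q_{c,i}-T_{c,i})^2\le\sum_i(\operatorname{Var}\mathbf Q_{c,i}+\mathbb E\,\mathbf Q_{c,i})$.*

In the Plancherel case the bound has a closed form.

**Corollary 1.6.** *In the Plancherel case, let $c\ge0$ and let $u>0$ solve $u-c\arctan(u/c)=\pi k$, with $u=\pi k$ if $c=0$. Then*
$$\sum_{i\le k}\mathbb E\,\mathbf Q_{c,i}\ \ge\ \frac{u^3}{12\pi}\ \ge\ \frac{kc^2}4+\frac3{20}(3\pi)^{2/3}k^{5/3}c^{4/3}.$$

The entry $\mathbf Q_{c,1}$ is the waiting time for an increasing subsequence of length $c+1$. Its mean is therefore at least $c^2/4+0.669\,c^{4/3}$. The first term is the inverse of $2\sqrt n$. For comparison, inverting the Tracy–Widom expansion $2\sqrt n-1.771\,n^{1/6}$ of [BDJ99] gives the constant $0.703$ in the second term.

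We deduce Theorem 1.4 from a theorem about arbitrary shapes. For a Young diagram $\mu$, let $x_0<y_1<x_1<\dots<y_\ell<x_\ell$ list the contents $x_i$ of its addable boxes and $y_j$ of its removable boxes. Put
$$F_\mu(z)=\frac{\prod_i(z-x_i)}{\prod_j(z-y_j)}.$$
For $0<p<1$, let $v(p)$ be the imaginary part of the root of
$$w-c=(1-p)F_\mu(w)\tag{3}$$
in the open upper half-plane, or $0$ if there is none. Let $T^\mu_{c,i}$ be the cell means of $\frac{v(p)}{\pi(1-p)}\,dp$. This measure is the limiting distribution of the normalized entries along the diagonal in large dilations of $\mu$ [BBFM23, Theorem 5].

**Theorem 1.7.** *Let $\mathbf Q$ be a uniformly random standard tableau of any shape $\mu$ with $N$ boxes. On every diagonal $c$, the vector $\big(\mathbb E\,\mathbf Q_{c,i}/(N+1)\big)_i$ is majorized by $(T^\mu_{c,i})_i$.*

On the main diagonal of the $2\times2$ square, for example, $(\frac15,\frac45)$ is majorized by $(\frac12-\frac1\pi,\frac12+\frac1\pi)\approx(0.182,0.818)$.

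### 1.2 Techniques

Deleting the largest entry of a tableau gives a linear recursion for its expected entries. We show that the predictions satisfy the same recursion as an inequality.

The sum $\Lambda(k)$ of the first $k$ predicted entries makes sense for diagrams whose corners are not lattice points (Section 2.3). So we may remove a box gradually.

**Theorem 1.8.** *Cut a square of area $s\in[0,1]$ from a removable corner of a Young diagram. For every diagonal and every $k\ge0$, the resulting $\Lambda(k)$ is a convex function of $s$.*

The derivatives at $s=0$, averaged over the corners, satisfy the recursion exactly. Convexity then passes from an infinitesimal cut to a whole box. Theorem 1.8 itself reduces to $\phi\ge\sin\phi$, for an angle $\phi$ with vertex at the root of (3).

### 1.3 Random matrices

Let $\Sigma$ be a positive definite $d\times d$ matrix with eigenvalues $1/\alpha_i$, with no normalization assumed. The *Marchenko–Pastur measure* $\mathrm{MP}(\Sigma,m)$ has density $\operatorname{Im}w/\pi$ at $t>0$, where $w$ is the upper half-plane root, if any, of
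$$t=\frac mw-\sum_i\frac1{w-\alpha_i}.\tag{4}$$

**Theorem 1.9.** *Let $\mathbf X$ be a $d\times m$ matrix of independent standard complex Gaussians. The expected ordered nonzero eigenvalues of $\mathbf X^*\Sigma\mathbf X$ are majorized by the cell means of $\mathrm{MP}(\Sigma,m)$.*

**Theorem 1.10.** *Let $A$ be a $d\times d$ Hermitian matrix with spectral distribution $\mu_A$, and let $\mathbf G$ be a GUE matrix with $\mathbb E|\mathbf G_{ij}|^2=1$. The expected ordered eigenvalues of $A+\mathbf G$ are majorized by the cell means of $d\cdot(\mu_A\boxplus\mathrm{sc}_d)$. Here $\mathrm{sc}_d$ is the semicircle law of variance $d$, and $\boxplus$ is free convolution.*

In particular, the $k$ largest eigenvalues of $\mathbf G$ have expected sum at most
$$2k\sqrt d-1.686\,k^{5/3}d^{-1/6}.\tag{5}$$
For uniform $\alpha$ and $n\to\infty$, the rows of $\boldsymbol\lambda^{(n)}$ fluctuate like the eigenvalues of the traceless part of $\mathbf G$ [Joh01]. So in this Gaussian regime our question has a positive answer for rows as well.

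Theorem 1.10 is false for real matrices. For $d=2$ and $A=0$, the bound on the top eigenvalue is $8\sqrt2/(3\pi)\approx1.200$. The GUE gives $2/\sqrt\pi\approx1.128$, while the GOE with the same off-diagonal variance gives $\sqrt{\pi/2}\approx1.253$.

### 1.4 Asymptotics and earlier finite-size bounds

The Plancherel limit shape is due to Logan and Shepp [LS77] and Vershik and Kerov [VK77]. Biane found the limit shapes for uniform words [Bia01] and for tableaux of a given shape [Bia98]. Pittel and Romik [PR07] treated rectangles explicitly, and adapted the proof of the $2\sqrt n$ bound to the first row of a square tableau. Description (3) is due to Borga, Boutillier, Féray and Méliot [BBFM23].

For matrices, Gaussian comparison bounds the expected *extreme* eigenvalues of the classical ensembles by the limiting edges [DS01, AS17]. Comparisons with the free edge for more general models appear in [BBvH23, CY26]. Monotonicity in the dimension is known for certain full traces with identity covariance, such as the average singular value [BD26].

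The closest predecessor of our results is (1). We know of no earlier one-sided bound without an error term that follows the limit shape through its bulk, for tableaux or for these matrices.

### 1.5 Future work

Theorem 1.4 is a waiting-time counterpart of (1) and does not formally imply it. We do not know whether the limit shape bounds expected row sums when the length of the word is Poisson. It is also natural to ask whether Theorem 1.10 extends to $A+\mathbf UB\mathbf U^*$ with $\mathbf U$ a Haar unitary.

### 1.6 Organization

Section 2 sets up the functional $\Lambda$. Section 3 derives the tableau inequalities from a one-step inequality. Section 4 treats matrices and sharpness. Section 5, which uses only Section 2, proves Theorem 1.8 and the one-step inequality.

## 2 Preliminaries

Throughout, $q=1-p$.

### 2.1 Corners

Let $\mu$ have $N$ boxes and at most $d$ rows. Let $\mu^j$ be $\mu$ without its removable box of content $y_j$. We use Kerov's formulas [Ker00]:
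$$F_\mu(z)=(z+d)\prod_{i=1}^d\frac{z-\mu_i+i-1}{z-\mu_i+i}=z-\sum_j\frac{\kappa_j}{z-y_j}.\tag{6}$$
Here $\kappa_j/N$ is the probability that the entry $N$ of a uniform standard tableau of shape $\mu$ has content $y_j$. In particular $\sum_j\kappa_j=N$.

Cutting a square of area $s$ from the corner $y=y_j$ means replacing $F_\mu$ by
$$F_s(z)=F_\mu(z)\,\frac{(z-y)^2}{(z-y)^2-s}.\tag{7}$$
Thus $F_0=F_\mu$ and $F_1=F_{\mu^j}$. For $0<s<1$, the pole at $y$ is replaced by a zero at $y$ and poles at $y\pm\sqrt s$. The zeros and poles still interlace and have equal sums. Hence
$$F_s(z)=z-\int\frac{\kappa(dy')}{z-y'}\tag{8}$$
for a finitely supported measure $\kappa\ge0$ of mass $N-s$. It depends continuously on $s\in[0,1]$. All convergence of measures in this section is weak convergence on a fixed bounded interval.

### 2.2 The distinguished root

The next lemma is a form of Biane's subordination analysis [Bia97]. We include a proof because we also need the root when it is real.

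**Lemma 2.1.** *Let $\kappa\ge0$ be a finitely supported measure of mass $|\kappa|$, let $t>0$, and let $c\in\mathbb R$. There is a unique $w=\omega(\kappa,t,c)$ with $\operatorname{Im}w\ge0$ such that*
$$tw+\int\frac{\kappa(dy)}{w-y}=c,\qquad\int\frac{\kappa(dy)}{|w-y|^2}\le t.$$
*Any root of the equation in the open upper half-plane is this $w$, and makes the inequality an equality. Moreover $|tw-c|\le\sqrt{t|\kappa|}$, and $\omega$ is continuous.*

*Proof.* For a nonreal root, taking imaginary parts gives the stated equality.

For existence, we may assume that $\kappa$ has $\ell\ge1$ atoms and that all $\ell+1$ roots are real. We need a root at which the left side has nonnegative derivative. If there is none, the roots are simple, and each of the $\ell+1$ intervals cut out by the atoms holds at most one. So the rightmost interval holds exactly one, a downward crossing. This is impossible, since the left side tends to $+\infty$ as $w\to+\infty$.

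For uniqueness, suppose $w_1\ne w_2$ both qualify, and put $f_i=1/(w_i-y)$. Subtracting the equations gives $\int f_1f_2\,d\kappa=t$. Hence $\int|f_1-\bar f_2|^2d\kappa\le0$, so $w_1=\bar w_2$. As both lie in the closed upper half-plane, they are equal.

The bound on $|tw-c|$ is Cauchy–Schwarz. For continuity, take a convergent sequence of data and a limit point of the corresponding roots. The inequality passes to the limit by lower semicontinuity. Replacing the kernel $1/\zeta$ by the bounded continuous kernel $\bar\zeta/\max\{|\zeta|^2,\delta^2\}$ changes the integral in the equation by at most $\delta t$. So the equation passes to the limit too, and uniqueness finishes the proof. ∎

### 2.3 The predicted sum

Let $F$ have the form (8), and let $c$ be real. The equation $w-c=qF(w)$ has the distinguished root $w=\omega(q\kappa,p,c)$. With $v=\operatorname{Im}w$, define
$$H(p)=\int_0^p\frac{v(p')}{\pi(1-p')}\,dp',\qquad J(p)=\int_0^pH(p')\,dp',$$
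$$\Lambda(k)=\max_{0\le p\le1}\big(kp-J(p)\big)=\int_0^1(k-H(p))_+\,dp.\tag{9}$$
For integers $k\le H(1)$, Fubini's theorem shows that $\Lambda(k)$ is the sum of the first $k$ cell means of $dH$. For $k\ge H(1)$ we have $\Lambda(k)=k-J(1)$. We add a subscript $\mu$ when $F=F_\mu$.

Lemma 2.1 gives
$$|pw-c|\le\sqrt{pq|\kappa|},\qquad\text{so}\qquad v/q\le\sqrt{|\kappa|/(pq)}.\tag{10}$$
By dominated convergence, $H$, $J$ and $\Lambda$ are jointly continuous in all their arguments, including $\kappa$ and $c$. Transposing a diagram replaces $F(z)$ by $-F(-z)$. If $c$ is negated as well, $w$ becomes $-\bar w$, and $H,J,\Lambda$ are unchanged.

## 3 Bounding the diagonal sums

The following one-step inequality is proved in Section 5.

**Theorem 3.1.** *Let $\mu$ have $N\ge1$ boxes, of which $D$ lie on diagonal $c\in\mathbb Z$. Then $H_\mu(1)=D$, and for $0\le k\le D$,*
$$(N+1)\Lambda_\mu(k)\le\sum_j\kappa_j\Lambda_{\mu^j}(k),$$
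*with equality for $k=D$.*

### 3.1 Tableaux of a fixed shape

*Proof of Theorem 1.7.* Give every box outside $\mu$ the entry $N+1$, and put
$$S_\mu(k)=\frac1{N+1}\sum_{i\le k}\mathbb E\,\mathbf Q_{c,i}.$$
We show by induction on $N$ that $S_\mu(k)\ge\Lambda_\mu(k)$ for all integers $k\ge0$, with equality for $k\ge D$. For the empty diagram both sides equal $k$.

Let $N\ge1$ and $k\le D$. With probability $\kappa_j/N$, the entry $N$ has content $y_j$. The other entries then form a uniform tableau of shape $\mu^j$, and the convention for $\mu^j$ gives the removed box its true entry $N$. Therefore
$$(N+1)S_\mu(k)=\sum_j\kappa_jS_{\mu^j}(k)\ge\sum_j\kappa_j\Lambda_{\mu^j}(k)\ge(N+1)\Lambda_\mu(k).$$
Both inequalities are equalities when $k=D$. Beyond $D$, both $S_\mu$ and $\Lambda_\mu$ increase by $1$ at each step. ∎

### 3.2 Random words

*Proof of the inequality in Theorem 1.4.* Let $\boldsymbol\lambda=\boldsymbol\lambda^{(N)}$, and form $\boldsymbol\nu_N=\sum_j(\kappa_j/N)\,\delta_{y_j/N}$ from its corners. This is a probability measure on $[-1,1]$.

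We claim $\boldsymbol\nu_N\to\nu$ in probability. For words, $\boldsymbol\lambda_i/N\to\alpha_i$ in probability [VK81]. So by (6), for nonreal $z$,
$$\int\frac{\boldsymbol\nu_N(dy)}{z-y}=Nz-F_{\boldsymbol\lambda}(Nz)\ \longrightarrow\ -d+\sum_i\frac z{z-\alpha_i}=\int\frac{\nu(dy)}{z-y}.$$
In the Plancherel case the first row and column have length $o(N)$ in probability, so $\boldsymbol\nu_N\to\delta_0$.

Let $\mathcal E_N$ be the event that $\boldsymbol\lambda$ contains the first $k$ boxes of diagonal $c$. These events increase, and their probabilities tend to $1$ by [VK81] or [LS77, VK77]. Given $\boldsymbol\lambda$, the recording tableau of the first $N$ letters is uniform, because RSK is a bijection and the probability of a word depends only on its insertion tableau. Theorem 1.7 gives
$$\sum_{i\le k}\mathbb E\,\mathbf Q_{c,i}\ge\mathbb E\big[\mathbf 1_{\mathcal E_N}\,N\Lambda_{\boldsymbol\lambda}(k)\big],\qquad N\Lambda_{\boldsymbol\lambda}(k)=\int_0^N\big(k-H_{\boldsymbol\lambda}(t/N)\big)_+dt.$$

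Pass to a subsequence on which $\boldsymbol\nu_N\to\nu$ almost surely. Rescaling the root by $N$ shows
$$H_{\boldsymbol\lambda}(t/N)=\frac1\pi\int_0^t\frac{\operatorname{Im}\omega\big((1-u/N)\boldsymbol\nu_N,\,u,\,c\big)}{1-u/N}\,du.$$
The numerator is at most $u^{-1/2}$. By Lemma 2.1, the expression converges to $H_\infty(t)=\pi^{-1}\int_0^tv(u)\,du$, with $v$ as in Definition 1.3. Fatou's lemma now gives
$$\sum_{i\le k}\mathbb E\,\mathbf Q_{c,i}\ge\int_0^\infty(k-H_\infty(t))_+\,dt=\sum_{i\le k}T_{c,i}.\qquad∎$$

For words, the total mass $D$ and the equality at $k=D$ are verified in Section 4.2.

*Proof of Corollary 1.6.* Equation (2) reads $tw^2-cw+1=0$. Put $u=\sqrt{4t-c^2}$ for $t\ge c^2/4$. Then $v=u/(2t)$, so
$$dH_\infty=\frac{u^2\,du}{\pi(u^2+c^2)},\qquad t\,dH_\infty=\frac{u^2\,du}{4\pi}.$$
Integrating gives $\pi H_\infty=u-c\arctan(u/c)$ and the first bound. For $c>0$ we also have $\pi H_\infty\le u^3/(3c^2)$. So the time at which $H_\infty$ reaches $r>0$ is at least $c^2/4+(3\pi r)^{2/3}c^{4/3}/4$. Integrate over $0<r\le k$. ∎

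## 4 Wishart and GUE matrices

### 4.1 Setup and preliminary tools

Put $m=d+c$ and $\Sigma=\operatorname{diag}(1/\alpha_i)$. Then (2) and (4) are the same equation, so the $T_{c,i}$ are the cell means of $\mathrm{MP}(\Sigma,m)$.

**Fact 4.1** ([MP67, SC95]; see also [NS06]). *Let $\mathbf X_M$ be an $Md\times Mm$ standard complex Gaussian matrix. Put mass $1/M$ at each nonzero eigenvalue of $M^{-1}\mathbf X_M^*(\Sigma\otimes I_M)\mathbf X_M$. As $M\to\infty$, this measure converges to $\mathrm{MP}(\Sigma,m)$, which has mass $\min\{d,m\}$. The convergence holds weakly and in all moments, both almost surely and in expectation.*

By Wick's formula, the expected first and second moments of this random measure are
$$m\operatorname{tr}\Sigma\qquad\text{and}\qquad m^2\operatorname{tr}\Sigma^2+m(\operatorname{tr}\Sigma)^2\tag{11}$$
for every $M$. So they agree at $M=1$ and in the limit.

Now let the letters arrive at the points of an independent rate-one Poisson process. Let $\mathbf t_i$ be the arrival time of letter number $\mathbf Q_{c,i}$. Then
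$$\mathbb E\,\mathbf t_i=\mathbb E\,\mathbf Q_{c,i},\qquad\operatorname{Var}\mathbf t_i=\operatorname{Var}\mathbf Q_{c,i}+\mathbb E\,\mathbf Q_{c,i}.\tag{12}$$
Identities like the next one are well known; compare [Bar01, DW09, Mar16]. We give the computation in the form we need. Write $\Delta(t)=\prod_{i<j}(t_j-t_i)$.

**Proposition 4.2.** *The vector $(\mathbf t_1,\dots,\mathbf t_D)$ has the law of the ordered nonzero eigenvalues of $\mathbf X^*\Sigma\mathbf X$.*

*Proof.* By continuity we may assume the $\alpha_i$ are distinct. Stop at time $u$ and label each box with its arrival time. A recording tableau of shape $\lambda$ has probability $s_\lambda(\alpha)$, where $s_\lambda$ is the Schur polynomial. So the labels have constant density $e^{-u}s_\lambda(\alpha)$ on the increasing fillings of $\lambda$ by numbers in $[0,u]$.

Let $c\ge0$, and fix labels $t_1<\dots<t_d<u$ on diagonal $c$. Adjacent diagonals interlace, so we can integrate out the other labels one diagonal at a time.

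- The boxes of smaller content contribute a constant times $\Delta(t)\prod_jt_j^c$. For $c=0$ this is the volume of a Gelfand–Tsetlin polytope. Each increase of $c$ integrates column $j$ of $\det[t_j^{\,i-1+c}]$ over $(t_{j-1},t_j)$, where $t_0=0$.
- The boxes of larger content contribute $\det[(u-t_j)^{n_i}/n_i!]$, where $n_i=\lambda_i-i-c$. This follows by the same induction, integrating over $(t_j,t_{j+1})$, with $u$ as the last upper limit.

We have $s_\lambda(\alpha)=\det[\alpha_j^{n_i+m}]/\prod_{i<j}(\alpha_i-\alpha_j)$. Sum over $n_1>\dots>n_d\ge0$ by Cauchy–Binet, and use $\sum_i\alpha_i=1$. The resulting density is a constant, independent of $u$, times
$$\Delta(t)\prod_jt_j^c\,\det[e^{-\alpha_it_j}].\tag{13}$$
This is the eigenvalue density of a complex Wishart matrix with covariance $\Sigma$ and $m$ samples [Jam64].

For $c<0$, condition on diagonal $0$. The diagonals of negative content are then uniform on the Gelfand–Tsetlin polytope. Given the spectrum of a unitarily invariant matrix, the spectra of its top-left corners have this same law [Bar01]. Apply this to $\mathbf X^*\Sigma\mathbf X$ with $\mathbf X$ square. Its $m\times m$ corner is the required matrix. ∎

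### 4.2 Majorization of the spectrum

*Proof of Theorem 1.9 and of the equality in Theorem 1.4.* By Fact 4.1, the measure in Definition 1.3 has mass $D$. By Proposition 4.2, (11) and (12), both sides of Theorem 1.4 equal $m\operatorname{tr}\Sigma$ when $k=D$.

For Theorem 1.9, diagonalize $\Sigma$ and rescale it so that $\operatorname{tr}\Sigma^{-1}=1$. The claim is then Theorem 1.4 with $c=m-d$. ∎

*Proof of Theorem 1.10.* Take $m$ large, $\Sigma=I+A/\sqrt m$, and $\mathbf Y=(\mathbf X\mathbf X^*-mI)/\sqrt m$. Then
$$\frac{\Sigma^{1/2}\mathbf X\mathbf X^*\Sigma^{1/2}-mI}{\sqrt m}=A+\Sigma^{1/2}\mathbf Y\Sigma^{1/2}.$$
As $m\to\infty$, $\mathbf Y$ converges in law to $\mathbf G$, and $\mathbb E\operatorname{tr}\mathbf Y^2=d^2$. So the expected ordered eigenvalues converge to those of $A+\mathbf G$.

By asymptotic freeness [NS06], the image of $d^{-1}\mathrm{MP}(\Sigma,m)$ under $t\mapsto(t-m)/\sqrt m$ is the law of $A+\Sigma^{1/2}Y\Sigma^{1/2}$. Here $Y$ is a centered free Poisson variable, free from $A$, whose $r$th free cumulant is $d^{r-1}m^{1-r/2}$ for $r\ge2$. Its norm stays bounded and its law tends to $\mathrm{sc}_d$. Hence the cell means converge, and Theorem 1.9 passes to the limit. ∎

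For (5), note that $d\cdot\mathrm{sc}_d$ has mass at most $\frac2{3\pi}d^{1/4}\delta^{3/2}$ within distance $\delta$ of $2\sqrt d$. Inverting and integrating gives the constant $\frac35(3\pi/2)^{2/3}>1.686$.

### 4.3 Sharpness

*Proof of Theorem 1.5.* **Part 1.** Put $a_i=m/\alpha_i-\sum_{j\ne i}1/(\alpha_i-\alpha_j)$, and let $\tau(w)$ be the right side of (4).

The upper half-plane roots of (4) lie on the set $\sum_i|w|^2/|w-\alpha_i|^2=m$. For large $m$, this set lies within $O(m^{-1/2})$ of the points $\alpha_i$. Near $\alpha_i$ its defining function decreases along rays from $\alpha_i$, so the set consists of one arc over each $\alpha_i$. By Lemma 2.1, $\tau$ maps the $i$th arc bijectively onto an interval $I_i$, which lies within $O(\sqrt m)$ of $m/\alpha_i$.

Join the arc to its conjugate and integrate by parts. This gives
$$\frac1\pi\int_{I_i}v\,dt=-\operatorname{Res}_{\alpha_i}\tau=1,\qquad\frac1\pi\int_{I_i}t\,v\,dt=-\operatorname{Res}_{\alpha_i}\frac{\tau^2}2=a_i,$$
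where positivity of the first integral fixes the orientation. So $T_{c,i}=a_i$.

Next let $\boldsymbol\gamma_i$ be independent Gamma variables of shape $c+1$ and rate $\alpha_i$. Expanding the determinant in (13) gives
$$\mathbb E\,\mathbf t_i=\frac{\mathbb E[\Delta(\boldsymbol\gamma)\,\boldsymbol\gamma_{(i)}]}{\mathbb E\,\Delta(\boldsymbol\gamma)},$$
where $\boldsymbol\gamma_{(i)}$ is the $i$th smallest. The denominator is $\Delta(1/\alpha)\prod_{j\le d}\frac{(c+j-1)!}{c!}\ge\Delta(1/\alpha)>0$. The $\boldsymbol\gamma_i$ are increasing except with probability $e^{-\Omega(c)}$. By Cauchy–Schwarz, replacing $\boldsymbol\gamma_{(i)}$ by $\boldsymbol\gamma_i$ changes the ratio by $e^{-\Omega(c)}$. The new ratio is $-\partial_{\alpha_i}\log Z=a_i$, since
$$Z=\int_{(0,\infty)^d}\Delta(t)\prod_jt_j^ce^{-\alpha_jt_j}\,dt=\mathrm{const}\cdot\prod_j\alpha_j^{-m}\prod_{j<l}(\alpha_j-\alpha_l).$$

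**Part 2.** The substitution $(t,w)\mapsto(M^2t,w/M)$ in (2) shows that the predicted sum is multiplied by exactly $M^3$. By Proposition 4.2, the true sum divided by $M^3$ is the expected sum of the first $k$ cell means of the measure in Fact 4.1. This converges to $\sum_{i\le k}T_{c,i}$, with uniform integrability supplied by (11).

**Part 3.** We combine majorization with an exact second moment, as in [OW16]. Write $e_i=\mathbb E\,\mathbf t_i$ and $T_i=T_{c,i}$. Summation by parts and Theorem 1.4 give
$$\langle e,T-e\rangle=\sum_{k<D}(e_{k+1}-e_k)\sum_{i\le k}(e_i-T_i)\ge0.$$
Thus $\|T-e\|^2\le\|T\|^2-\|e\|^2$. By Jensen's inequality, $\|T\|^2$ is at most the second moment of $\mathrm{MP}(\Sigma,m)$, which equals $\sum_i\mathbb E\,\mathbf t_i^2$ by (11). Now apply (12). ∎

## 5 The convexity theorem

Fix a nonempty diagram $\mu$ and a removable box of content $y$, and let $F_s$ be as in (7). Write $w$, $v$, $H(s,p)$, $J(s,p)$ and $\Lambda_s(k)$ for the corresponding quantities of Section 2.3. Until the final limiting steps, we assume that **$c$ is positive and not an integer**. Define
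$$R(\zeta)=\frac{\zeta-c}{F_s(\zeta)}=\frac{\zeta-c}{F_\mu(\zeta)}\Big(1-\frac s{(\zeta-y)^2}\Big),\qquad h(\zeta)=\frac1{(\zeta-y)^2-s}.$$
The key feature is that $R$ is affine in $s$. Thus $\partial_sR=-Rh$ does not depend on $s$. Also $\partial_sh=h^2$.

Let $0\le s<1$ and $0<p<1$. The zeros of $F_s$ are integers and $c$ is not, so $w-c=qF_s(w)$ forces $F_s(w)\ne0$. Hence
$$R(w)=q.$$
In particular $w$ is neither a zero nor a pole of $F_s$, so $w\notin\{y,y\pm\sqrt s\}$.

Both $\zeta-c$ and $F_s$ map the upper half-plane into itself. So the principal branch of $\log R$ is analytic there, and it is analytic near $w$ even when $w$ is real. Fix a real $L>\max\{c,x_\ell\}$ and write
$$\langle f\rangle=\frac1\pi\operatorname{Im}\int_w^Lf(\zeta)\,d\zeta,$$
along a path whose interior lies in the open upper half-plane.

**Lemma 5.1.** *For $0\le s<1$ and $0<p<1$,*
$$H=-\langle\log(R/q)\rangle,\qquad J=-\langle R-q-q\log(R/q)\rangle.$$
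*The function $J$ is twice continuously differentiable there, with*
$$J_s=\langle(R-q)h\rangle,\qquad J_{ss}=-q\langle h^2\rangle,\qquad J_{sp}=\langle h\rangle,\qquad J_{pp}=\frac v{\pi q}.$$

*Proof.* Let $f$ be one of $\log(R/q)$, $R-q-q\log(R/q)$ and $(R-q)h$. Each vanishes at $\zeta=w$. We claim that $\partial\langle f\rangle=\langle\partial f\rangle$ for $\partial=\partial_s$ and $\partial=\partial_p$.

With one of $s,p$ fixed, $w$ is a continuous algebraic function of the other. So it is differentiable outside a finite set. Outside that set the claim is the chain rule, since the endpoint term vanishes. Both $\langle f\rangle$ and $\langle\partial f\rangle$ are jointly continuous, so the claim holds everywhere.

Since $\langle1\rangle=-v/\pi$, the proposed formula for $H$ has $p$-derivative $v/(\pi q)$. The $p$-derivative of the proposed formula for $J$ is the proposed formula for $H$.

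It remains to check the initial values. For small $p$, (10) gives $w\sim c/p$, so $q\int|w-y'|^{-2}\kappa(dy')=O(p^2)<p$. By Lemma 2.1, $w$ is then real, and it exceeds $L$. So $H=J=0$. Both brackets vanish too, because their integrands are real on $[L,w]$.

Differentiating under the bracket gives the remaining formulas. For $J_{ss}$ we use that $Rh$ does not depend on $s$. ∎

**Lemma 5.2.** *The function $s\mapsto J(s,1)$ is affine on $[0,1]$, with slope $\lim_{p\to1}J_s(0,p)$. Also*
$$H_\mu(1)=\sum_i\big|(\mu_i-i,\ \mu_i-i+1)\cap(c,\infty)\big|.\tag{14}$$

*Proof.* As $p\to1$, (10) gives $w\to c$ and $v\log q\to0$. The function $R$ is analytic at $c$. So Lemma 5.1 gives
$$J(s,1)=-\frac1\pi\operatorname{Im}\int_c^LR\,d\zeta.$$
This is affine in $s$ with the stated slope, and continuity includes $s=1$.

The singularities of $\log R$ on the real line are integrable, so $H_\mu(1)=-\pi^{-1}\int_c^L\arg R(u+i0)\,du$ with $s=0$. For $u>c$ the argument is $-\pi$ where $F_\mu(u)<0$, and $0$ where $F_\mu(u)>0$. The product in (6) now gives (14). ∎

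Write $J^j$ for the function $J$ obtained by cutting the corner $y_j$.

**Lemma 5.3.** *For $0<p\le1$, we have $\sum_j\kappa_jJ^j_s(0,p)=J_\mu(p)-pH_\mu(p)$.*

*Proof.* By Lemma 5.2 it suffices to treat $p<1$. At $s=0$, neither $R$ nor $w$ depends on $j$. By (6), $\sum_j\kappa_j/(\zeta-y_j)^2=F_\mu'-1$. So the left side is $\langle(R-q)(F_\mu'-1)\rangle$, and the right side is $\langle\log(R/q)-(R-q)\rangle$. Their difference is the bracket of
$$(R-q)F_\mu'-\log(R/q)=\frac d{d\zeta}\Big[\zeta-qF_\mu-(\zeta-c)\log(R/q)\Big].$$
The expression in square brackets equals $c$ at $w$ and is real at $L$. So the difference is $0$. ∎

We now come to the main computation.

**Lemma 5.4.** *For all $s,p\in(0,1)$ there is a real $\xi$ with $J_{ss}+2\xi J_{sp}+\xi^2J_{pp}\le0$.*

*Proof.* Put $b=\sqrt s$ and $\rho_\pm=|w-(y\pm b)|$. Let $\phi\in[0,\pi]$ be the angle that $[y-b,y+b]$ subtends at $w$. The partial fractions
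$$h=\frac1{2b}\Big(\frac1{\zeta-y-b}-\frac1{\zeta-y+b}\Big),\qquad h^2=\frac1{4b^2}\Big(\frac1{(\zeta-y-b)^2}+\frac1{(\zeta-y+b)^2}-2h\Big)$$
give
$$\langle h\rangle=-\frac\phi{2\pi b},\qquad\langle h^2\rangle=\frac1{4\pi b^2}\Big(\frac\phi b-\frac v{\rho_+^2}-\frac v{\rho_-^2}\Big).$$
If $v=0$, then $J_{ss}\le0$ and we take $\xi=0$.

If $v>0$, consider the triangle with vertices $w$ and $y\pm b$. Its area and the law of cosines give
$$\rho_+\rho_-\sin\phi=2bv,\qquad\rho_+^2+\rho_-^2=4b^2+2\rho_+\rho_-\cos\phi.$$
Therefore
$$\frac v{\rho_+^2}+\frac v{\rho_-^2}=\frac{\sin^2\phi}v+\frac{\sin\phi\cos\phi}b.$$
Take $\xi=-J_{sp}/J_{pp}$. By Lemma 5.1, the quadratic form equals
$$J_{ss}-\frac{J_{sp}^2}{J_{pp}}=-\frac q{4\pi b^2}\left(\frac{\phi^2-\sin^2\phi}v+\frac{\phi-\sin\phi\cos\phi}b\right)\le0.\qquad∎$$

*Proof of Theorem 1.8.* Put $f(s)=\Lambda_s(k)$, which is continuous on $[0,1]$. We claim that for every $s\in(0,1)$,
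$$f(s+\varepsilon)+f(s-\varepsilon)-2f(s)\ge-o(\varepsilon^2).\tag{15}$$
Let $p$ attain the maximum in (9) at $s$.

If $p\in\{0,1\}$, then $kp-J(\cdot,p)$ is affine, by Lemma 5.2 or because $J(\cdot,0)=0$. It lies below $f$ and touches $f$ at $s$, which gives (15).

Otherwise take $\xi$ from Lemma 5.4, and use $p\pm\xi\varepsilon$ as trial points in (9) at $s\pm\varepsilon$. The left side of (15) is at least
$$2J(s,p)-J(s+\varepsilon,p+\xi\varepsilon)-J(s-\varepsilon,p-\xi\varepsilon),$$
and Taylor's theorem gives (15).

By (15), for $\delta>0$ the function $f(s)+\delta s^2$ minus any affine function has no interior local maximum. So $f(s)+\delta s^2$ is convex, and letting $\delta\to0$ shows that $f$ is convex. Continuity in $c$ and transposition extend the result to every real $c$. ∎

*Proof of Theorem 3.1.* The inequality is trivial for $k=0$. First keep $c$ positive and nonintegral, and let $0<k\le H_\mu(1)$ be real. Choose $p\in(0,1]$ with $H_\mu(p)=k$, so that $p$ attains the maximum in (9).

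For the cut at $y_j$, we have $\Lambda_s(k)\ge kp-J^j(s,p)$, with equality at $s=0$. By Theorem 1.8,
$$\Lambda_{\mu^j}(k)-\Lambda_\mu(k)\ \ge\ \lim_{s\downarrow0}\frac{\Lambda_s(k)-\Lambda_0(k)}s\ \ge\ -J^j_s(0,p).$$
Multiply by $\kappa_j$, sum over $j$, and apply Lemma 5.3:
$$\sum_j\kappa_j\Lambda_{\mu^j}(k)-N\Lambda_\mu(k)\ \ge\ kp-J_\mu(p)=\Lambda_\mu(k).$$

If $k=H_\mu(1)$, take $p=1$. By (14), $H_{\mu^j}(1)\le k$, so $\Lambda_{\mu^j}(k)=k-J^j(1,1)$. Since $J^j(\cdot,1)$ is affine, we get equality.

Finally, let $c$ decrease to a nonnegative integer, using $\min\{k,H_\mu(1)\}$ in place of $k$. By (14), $H_\mu(1)$ increases to the number of boxes on the limiting diagonal, which is $D$. All the claims pass to the limit by continuity. Negative diagonals follow by transposition. ∎
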